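\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\E{\operatorname{E}}
\def\Var{\operatorname{Var}}
\def\bx{\boldsymbol{x}}
\def\tx{\tilde{\boldsymbol{x}}}
\def\bu{\boldsymbol{u}}
\def\bz{\boldsymbol{z}}
\def\bX{\boldsymbol{X}}
\def\ba{\boldsymbol{\alpha}}
\def\bb{\boldsymbol{\beta}}
\def\bd{\boldsymbol{\delta}}
\def\bl{\boldsymbol{\lambda}}
\def\PS{\mathcal{P}_{\rm PS}}
\def\OR{\mathcal{P}_{\rm OR}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\Pt{\tilde{\mathbb{P}}}
\def\PN{\mathbb{P}_N}
\def\one{\mathbf{1}}

\begin{document}

\begin{center}
{\large\bf Doubly Robust Sample Empirical Likelihood under Weak Overlap:\\
Finite-Sample Coverage, Global Efficiency and a Sharp Threshold}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\hrule
{\small
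\begin{quotation}
\noindent
Inference on a treatment effect from observational data depends on working models and on overlap between the treatment groups. Huang, Wu and Zeng (2024) proved that their sample empirical likelihood ratio has a scaled chi-squared limit if the logistic model for the propensity score $\tau$ is correct and $\tau$ is bounded away from $0$ and $1$. We construct a ratio whose confidence intervals have at least nominal coverage at every sample size if either the logistic model or a linear outcome model is correct. Coverage requires no overlap condition, only a known bound on an outcome moment of order $q>2$. Under regularity conditions the ratio has an unscaled chi-squared limit and attains the efficiency bound of the union of the two models, also when only one of them is correct. If only the outcome model is correct, this is so under arbitrarily weak overlap. If the logistic model is correct, it is so when $P\{\min(\tau,1-\tau)\le t\}=o(t^{q/(q-2)})$. We prove that this condition is necessary, for every procedure with the same coverage guarantee.

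\medskip\noindent
KEYWORDS \ Average treatment effect; double robustness; empirical likelihood ratio; limited overlap; semiparametric efficiency.
\end{quotation}}
\hrule

\section{Introduction}

In an observational study, treated and untreated subjects differ in their covariates, and a comparison of their outcomes must adjust for this. One can model the propensity score (Rosenbaum and Rubin, 1983) or the outcome regression. Doubly robust estimators of the average treatment effect (ATE) use both models and are consistent if one is correct. They can be built by augmented inverse probability weighting (Robins, Rotnitzky and Zhao, 1994) or by empirical likelihood calibration (Han and Wang, 2013).

Huang, Wu and Zeng (2024), cited below as HWZ, developed sample empirical likelihood (SEL) ratio intervals for the ATE. Their main results, Theorems 3 and 6, give scaled $\chi^2_1$ limits under a correct propensity score model and strict overlap. Intervals that tolerate a wrong propensity score model are available from Tan (2020), van der Laan, Luedtke and Carone (2024) and Xia and Qiu (2025), who also allow high-dimensional or nonparametric fits. These guarantees are asymptotic, and efficiency is obtained when both nuisance functions are estimated consistently. Under weak overlap the usual efficiency bound can be infinite (Khan and Tamer, 2010) and weighted estimators can have non-normal limits (Ma and Wang, 2020).

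A separate line of work seeks intervals that are valid at every sample size and still asymptotically efficient. They are known for means (Romano and Wolf, 2000; Ming et al., 2026; Ramdas and Martinez-Taboada, 2026), and Derumigny, Girard and Guyonvarch (2025) match the classical intervals for regression coefficients. Finite-sample intervals for the ATE exist for randomized experiments (Sandoval et al., 2026) and for restricted regression functions with normal errors of known variance (Armstrong and Koles\'ar, 2021). None of these is doubly robust.

In this paper we strengthen the theorems of HWZ in three ways, using a single modified SEL ratio. First, coverage is doubly robust at every sample size, with no condition on overlap or on the covariate distribution. Second, the limit is an unscaled $\chi^2_1$ and efficiency is global: the interval attains the bound for the union of the two models whichever of them is correct. If only the outcome model is correct, this bound is at most the usual one, and is finite even when the usual one is not. Third, we replace strict overlap by a condition that is necessary and sufficient for valid coverage to be compatible with a chi-squared limit. It can fail although the efficiency bound is finite. To our knowledge, neither a doubly robust interval with these properties nor this threshold was known. The price is a known bound on an outcome moment of order greater than two, and we show that order two is not enough.

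Section 2 sets up the problem. Section 3 constructs the ratio and states its properties, and Section 4 gives the converse. Section 5 contains further remarks. Regularity conditions and proofs are collected in the Appendix.

\section{Causal Inference and Doubly Robust Coverage}

We observe $n$ independent copies of $(\bx,T,Y)$, where $\bx\in\mathbb{R}^p$, $T\in\{0,1\}$ and $Y=TY_1+(1-T)Y_0$. The ATE under the law $P$ of $(\bx,T,Y_1,Y_0)$ is $\theta^0=\theta(P)=\E(Y_1-Y_0)$. Two standard assumptions are the following.
\begin{description}
\item[A1.] {\em Ignorability}: $(Y_1,Y_0)\perp T\mid\bx$.
\item[A2.] {\em Positivity}: $0<P(T=1\mid\bx)<1$ almost surely.
\end{description}
We assume A1 throughout, and A2 only for limit results. For $i=0,1$ write $I_i=\one(T=i)$, $s_i=2i-1$,
\[
\pi_i=P(T=i\mid\bx),\quad m_i=\E(Y_i\mid\bx),\quad e_i=Y_i-m_i,\quad v_i=\E(e_i^2\mid\bx),
\]
and $\pi_*=\min(\pi_0,\pi_1)$. Let $\tx=(1,\bx^\top)^\top$ and $[y]_c=\max\{-c,\min(y,c)\}$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm. The survival functions of $N(0,1)$ and $\chi^2_1$ are $\bar\Phi$ and $\bar F$, with upper $a$-quantiles $z_a$ and $\chi_1^2(a)$.

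Some known restriction on the outcome tails is unavoidable (Bahadur and Savage, 1956). We fix $q\in(2,\infty]$ and rescale by the known bound, so that
\begin{equation}\label{mom}
\|Y_i\|_q\le1,\qquad i=0,1.
\end{equation}
For $q=\infty$, which covers binary outcomes, read $1/q=1/(2q-2)=0$ and $q/(q-2)=1$. Put $\pi_1(\bx;\ba)=1-\pi_0(\bx;\ba)=\operatorname{expit}(\tx^\top\ba)$. Among the laws satisfying A1 and (\ref{mom}), define
\begin{align*}
\PS&=\{P:\ \pi_1=\pi_1(\bx;\ba^0)\text{ for some }\ba^0\},\\
\OR&=\{P:\ m_i=\tx^\top\bb_i^0\text{ for some }\bb_i^0,\ i=0,1\}.
\end{align*}

A sequence of $p$-value functions $p_n(\theta)$ is called {\em valid} if
\begin{equation}\label{valid}
P\{p_n(\theta(P))\le a\}\le a\quad\text{for all $n$, all $a\in(0,1)$ and all }P\in\PS\cup\OR .
\end{equation}
It has the {\em Wilks property at $P$ with scale} $\omega\in(0,\infty)$ if, under $P$ and whenever $h_n\to h\in\mathbb{R}$,
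\[
p_n(\theta^0+h_n/\sqrt n)\stackrel{d}{\to}\bar F\{(Z-h/\omega)^2\},\qquad Z\sim N(0,1).
\]
This is the usual behaviour of a likelihood ratio test whose intervals have half-length $z_{a/2}\,\omega/\sqrt n$.

The ratios of HWZ do not satisfy (\ref{valid}), even on $\PS$ under strict overlap. Take binary outcomes with $0<\E Y_0<\E Y_1\le\delta/(2n)$. With probability at least $1-\delta$ all observed outcomes are zero, and their parameter constraint cannot then be met at $\theta^0>0$. The smallest coverage probability is thus zero for every $n$, so the statistic has to be modified.

The scale we aim for is $\sigma$, where
\begin{equation}\label{phi}
\sigma^2=\Var(\varphi),\qquad \varphi=\sum_{i=0}^1s_i\{m_i+I_iw_i(Y-m_i)\}.
\end{equation}
Here $w_i=1/\pi_i$ if $P\in\PS$, while for $P\in\OR\setminus\PS$
\[
w_i=\bl_i^\top\tx/v_i,\qquad \bl_i=\{\E(\pi_i\tx\tx^\top/v_i)\}^{-1}\E\tx .
\]
In the first case $\sigma^2$ is the bound of Hahn (1998). It is at most the asymptotic variance of either HWZ estimator, since their influence functions differ from $\varphi-\theta^0$ by orthogonal terms of the form $(T-\pi_1)g(\bx)$. In the second case $w_i$ minimizes $\E(\pi_iv_iw^2)$ subject to $\E(\pi_iw\tx)=\E\tx$. As $w=1/\pi_i$ is feasible, $\sigma^2$ is then at most Hahn's bound.

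\section{SEL with Relaxed Calibration Constraints}

\subsection{Empirical Likelihood for a Bounded Mean}

For a list $\bu=(u_1,\dots,u_l)$, the one-sided version of the log ratio of Owen (1988) is
\[
R(\bu;t)=\sup\Big\{\sum_j\log(lp_j):\ p_j>0,\ \sum_jp_j=1,\ \sum_jp_ju_j\le t\Big\},
\]
with $\sup\emptyset=-\infty$. Let $G(\bu;t)$ be the probability that $\sum_j(u_j-t)E_j\le0$, where the $E_j$ are independent standard exponential variables. We use two known results.
\begin{description}
\item[F1.] (Vlassis and Thomas, 2026, proving a conjecture of Gaffke, 2005; see Ming et al., 2026, Theorem 2.1.) Let the entries of $\bX$ be independent and at least $-B$, with means at most $t$, where $t>-B$. Then $P\{G((\bX,-B);t)\le a\}\le a$ for $a\in[0,1]$.
\item[F2.] (Belomestny et al., 2023, upper bound in Theorem 1, applied to $\max\bu-\bu$.) There is an explicit absolute constant $C_0>0$ with the following property. If $0<\delta<1$, if $\min\bu$ and $\max\bu$ each occur at least $C_0\delta^{-2}$ times in $\bu$, and if $t$ lies strictly between the minimum and the mean of $\bu$, then
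\[
G((\bu,\max\bu);t)\le(1+\delta)\,\bar\Phi\big(\sqrt{-2R(\bu;t)}\big).
\]
\end{description}
Given $B>0$ and $K\ge2$, put $k=\lceil C_0K\rceil$. For $\bu\in[-B,B]^N$ with $N>k$, form $\bu^\dagger$ as follows. Lower the $k$ largest entries to the value of the $(k+1)$th largest, delete one copy of that value, and append $k$ copies of $-B$.

\begin{lemma}\label{l1}
If $\bX\in[-B,B]^N$ has independent entries with means at most $t$, where $t>-B$, then $P\{-2R(\bX^\dagger;t)\ge z^2\}\le(1+K^{-1/2})\bar\Phi(z)$ for all $z>0$.
\end{lemma}

\subsection{Estimating Functions for the ATE}

Let $n\ge4$. The first $\nu=\lceil n/\log n\rceil$ units form a pilot sample, and the other $N=n-\nu$ form the main sample. Averages over them are written $\Pt$ and $\PN$. Put
\[
\gamma=\frac1{100\log n},\qquad \rho=\frac2{\sqrt{\nu\gamma}},\qquad L=\big\lceil e^{\sqrt{\log n}}\big\rceil .
\]
Then $\rho\sqrt n=O(\log n)$, while $L=n^{o(1)}$ grows faster than every power of $\log n$. Divide $\Omega=[-L,L)^p$ into $J=(2L^2)^p$ cubic cells of side $1/L$. Let $\bz(\bx)$ stack $\tx/|\tx|$ and the $J$ cell indicators, so that $|\bz|^2\le2$. The following steps use only the pilot sample.

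\begin{description}
\item[Step 1] Keep the parameter values that satisfy relaxed calibration constraints:
\begin{align*}
\cA&=\big\{\ba:\ |\Pt\,\bz\{T-\pi_1(\bx;\ba)\}|\le\rho\big\},\\
\cB&=\Big\{\bb=(\bb_0,\bb_1):\ \sum_i|\Pt\,\bz I_i(Y-\tx^\top\bb_i)|^2\le\rho^2\Big\}.
\end{align*}

\item[Step 2] Choose the amount of trimming. Define
\[
D(t)=\{\bx:\ |\tx|\le\sqrt n/L,\ \pi_i(\bx;\ba)\ge t\text{ for all }\ba\in\cA,\ i=0,1\},
\]
$c_l=l\,n^{1/(2q-2)}$ and $\epsilon_l=l^2c_l/\sqrt n$. Let $K$ be the largest integer $l\in[2,2+\log n]$ with
\begin{equation}\label{crit}
c_l\,\Pt\one\{\bx\notin D(2\epsilon_l)\}\le1/(l\sqrt n),
\end{equation}
or $K=2$ if there is none. Write $c=c_K$, $\epsilon=\epsilon_K$ and $D=D(\epsilon)$.

\item[Step 3] Post-stratify. Let $H_i$ be the union of the cells that contain at least $\nu/(JL)$ pilot units with $T=i$. On such a cell, let $\tilde m_i$ be the mean outcome of these units, clipped to $[-c,c]$. Let $\tilde u_i$ be the reciprocal of their empirical variance, or zero if that variance is zero. Outside $H_i$ put $\tilde m_i=\tilde u_i=0$.

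\item[Step 4] Choose weights for the outcome model. With $+$ denoting the Moore--Penrose inverse,
\[
\tilde w_i=\begin{cases}
\min\{L^2,\ \inf_{\ba\in\cA}1/\pi_i(\bx;\ba)\},&\cA\ne\emptyset,\\[2pt]
\big[(\Pt\tx)^\top(\Pt I_i\tilde u_i\tx\tx^\top)^{+}\,\tx\,\tilde u_i\big]_{L^2},&\cA=\emptyset.
\end{cases}
\]
\end{description}

Each retained parameter value gives an estimating function $\psi$ and an allowance $b$ for its bias. For $\ba\in\cA$ they are
\begin{equation}\label{psa}
\psi_{\ba}=\one_D\sum_is_i\Big\{\tilde m_i+\frac{I_i([Y]_c-\tilde m_i)}{\pi_i(\bx;\ba)}\Big\},\qquad
b=2c\,\one_{D^c}+\frac2{K\sqrt n}.
\end{equation}
For $\bb\in\cB$, with $c_*=Ln^{1/q}$ and $f_i=[\tx^\top\bb_i]_{c_*}$, they are
\begin{equation}\label{psb}
\psi_{\bb}=\sum_is_i\{f_i+I_i\tilde w_i([Y]_{c_*}-f_i)\},\qquad b=6L^2c_*/n .
\end{equation}
Let $\Psi$ be the set of all these pairs $(\psi,b)$. Each satisfies
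\[
|\psi|+b\le B:=3c+2\sqrt n/K^2+10L^2c_* .
\]

The switch in Step 4 is what makes efficiency global. As long as the logistic model is tenable, (\ref{psb}) imitates (\ref{psa}), so that protection under a second model adds no length. Once the logistic model is refuted, (\ref{psb}) becomes weighted least squares with nonparametric variance estimates, in the manner of Robinson (1987).

\subsection{SEL Ratio Confidence Intervals}

Identify a function with the list of its values on the main sample, and define
\[
r(\theta)=\sup_{(\psi,b)\in\Psi}\ \min\big\{R((\psi-b)^\dagger;\theta),\ R((-\psi-b)^\dagger;-\theta)\big\},
\]
with $r(\theta)=0$ if $N\le k$. Profiling over a confidence set for the nuisance parameters, and then adding its error probability, is due to Berger and Boos (1994). It leads to
\begin{equation}\label{pv}
p_n(\theta)=\gamma+(1+K^{-1/2})\,\bar F\{-2r(\theta)\}.
\end{equation}
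Let $\mathcal{I}_n$ be the smallest interval containing $\{\theta:p_n(\theta)>a\}$. For $a>\gamma$ this set is
\[
\Big\{\theta:\ -2r(\theta)<\chi_1^2\Big(\frac{a-\gamma}{1+K^{-1/2}}\Big)\Big\}.
\]

\begin{theorem}\label{t1}
The $p$-value (\ref{pv}) is valid. In particular, $P(\theta^0\in\mathcal{I}_n)\ge1-a$ for every $n\ge4$, every dimension $p$ and every $P\in\PS\cup\OR$.
\end{theorem}

For the limit theorem, $P$ is fixed, and the relevant overlap condition is
\begin{equation}\label{O}
P(\pi_*\le t)=o\big(t^{q/(q-2)}\big)\qquad\text{as }t\downarrow0. \tag{O}
\end{equation}

\begin{theorem}\label{t2}
Assume R1--R3 of the Appendix. Suppose that either (i) $P\in\PS$ and (\ref{O}) holds, or (ii) $P\in\OR\setminus\PS$. Let $\bar\varphi$ be the mean of $\varphi$ over all $n$ units. For each fixed $M$, uniformly in $|\theta-\theta^0|\le M/\sqrt n$,
\[
-2r(\theta)=n(\bar\varphi-\theta)^2/\sigma^2+o_p(1).
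\]
Hence $-2r(\theta^0)\stackrel{d}{\to}\chi^2_1$. Moreover, $p_n$ has the Wilks property with scale $\sigma$, and the endpoints of $\mathcal{I}_n$ are $\bar\varphi\pm z_{a/2}\,\sigma/\sqrt n+o_p(n^{-1/2})$.
\end{theorem}

Strict overlap implies both R2 and (\ref{O}). In case (i) the functions $m_i$ need not be linear, or even continuous. In case (ii) the propensity score may approach $0$ and $1$ at any rate.

\section{Optimality and the Overlap Threshold}

The next theorem applies to all procedures, whether or not they use empirical likelihood.

\begin{theorem}\label{t3}
Let $P\in\PS\cup\OR$ satisfy R1--R3, with strict inequality in (\ref{mom}) if $q<\infty$.
\begin{itemize}
\item[(a)] If $P\in\PS$ and some valid $p$-value has the Wilks property at $P$ with scale $\omega$, then (\ref{O}) holds and $\omega\ge\sigma$.
\item[(b)] If $P\in\OR\setminus\PS$, $|\bx|\in L^q$, and some valid $p$-value has the Wilks property at $P$ with scale $\omega$, then $\omega\ge\sigma$.
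\item[(c)] If $P\in\PS$ and $\limsup_{t\downarrow0}P(\pi_*\le t)/t^{q/(q-2)}=\infty$, then no intervals with coverage at least $1-a>1/2$ throughout $\PS$ have length $O_p(n^{-1/2})$ under $P$.
\item[(d)] If the models are defined with $q=2$ instead, no valid $p$-value has the Wilks property at any such $P\in\PS$.
\end{itemize}
\end{theorem}

For $P\in\PS$ as in Theorem \ref{t3}, the following three statements are therefore equivalent: some valid $p$-value has the Wilks property at $P$; condition (\ref{O}) holds; the SEL $p$-value (\ref{pv}) has the Wilks property with the smallest possible scale $\sigma$.

The simulation design of HWZ illustrates the threshold. There the logit of $\pi_1$ equals $\alpha_0+0.05(x_1+x_2)-0.5V$, where $V$ is standard exponential and independent of the sub-Gaussian variable $x_1+x_2$. Thus $P(\pi_*\le t)\asymp t^2$. Strict overlap fails, so their theorems do not cover this design, although R1 and R2 hold and $\sigma<\infty$. A bound on an outcome moment of order $q>4$ gives valid and efficient SEL intervals. A strict bound of order $q=4$ is incompatible with the Wilks property, and for $q<4$ it does not even permit valid intervals of length $O_p(n^{-1/2})$.

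\section{Conclusions and Additional Remarks}

Doubly robust coverage at every sample size costs nothing to first order, except when the logistic model is correct and (\ref{O}) fails. The obstruction is present even if the outcome model is also correct, because the data cannot exclude a departure from it among subjects who almost never receive one of the treatments. If the logistic model is false, such a departure would leave both models false, and the obstruction disappears.

The proof of Theorem \ref{t1} does not use the logistic or the linear form. Any working families, including unions of several models, may be substituted. The proof of Theorem \ref{t2} uses only that $\|Y_i\|_q$ is finite. A wrong numerical bound in (\ref{mom}) therefore forfeits the finite-sample guarantee but not the $\chi^2_1$ limit.

The results have limitations. Efficiency is pointwise in $P$ and for fixed $p$. The tuning sequences were chosen to work for all laws at once and will be conservative at moderate $n$, and profiling over $\cA$ need not be a convex problem. We have not studied numerical performance.

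\section{Appendix}

\subsection{Regularity Conditions}

\begin{itemize}
\item[\bf R1] A2 holds, $\E|\bx|^2<\infty$, $\E(\tx\tx^\top)$ is nonsingular, and $\sigma^2>0$.
\item[\bf R2] If $P\in\PS$, then $\E\{(1+Y_i^2)/\pi_i\}<\infty$ for $i=0,1$.
\item[\bf R3] If $P\notin\PS$, then $v_i\ge\underline v>0$ and $\E(|e_i|^{2+\delta}\mid\bx)$ is bounded for some $\delta>0$, $i=0,1$.
\end{itemize}
Below, $\E$ and $P$ applied to functions or sets built from the pilot refer to a new unit, with the pilot held fixed. We often use
\begin{equation}\label{clip}
\E|W-[W]_c|\le c^{1-q}\E|W|^q,\qquad \E(W-[W]_c)^2\le c^{2-q}\E|W|^q .
\end{equation}
For $q=\infty$ the left sides vanish once $c\ge\|W\|_\infty$, and such terms are read as zero.

\subsection{Proof of Theorem \ref{t1}}

\begin{proof}[Proof of Lemma \ref{l1}]
The list $(\bX^\dagger,\max\bX^\dagger)$ arises from $(\bX,-B)$ by lowering entries and appending entries smaller than $t$. Neither operation decreases $G(\cdot\,;t)$. Both extremes of $\bX^\dagger$ occur at least $k$ times. If $-2R(\bX^\dagger;t)\ge z^2>0$, the mean of $\bX^\dagger$ exceeds $t$. Then F2 with $\delta=K^{-1/2}$ gives $G((\bX,-B);t)\le(1+K^{-1/2})\bar\Phi(z)$. Now apply F1.
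\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
We first show that, with probability at least $1-\gamma$, some pair in $\Psi$ satisfies
\begin{equation}\label{bias}
|\E\psi-\theta^0|\le\E b .
\end{equation}
At the true parameter of a correct model, the averages in Step 1 have mean zero and total expected squared norm at most $4/\nu$. By Markov's inequality that parameter is retained with probability at least $1-\gamma$.

If $P\in\PS$, A1 gives $\E\psi_{\ba^0}=\sum_is_i\E(\one_D[Y_i]_c)$. By (\ref{clip}),
\begin{equation}\label{biasa}
|\E\psi_{\ba^0}-\theta^0|\le2cP(D^c)+c^{1-q}\textstyle\sum_i\E|Y_i|^q,
\end{equation}
and $c^{1-q}=K^{1-q}n^{-1/2}\le1/(K\sqrt n)$. This gives (\ref{bias}).

If $P\in\OR$, then at $\bb^0$ we have $f_i=[m_i]_{c_*}$, and
\[
\E\psi_{\bb^0}-\theta^0=\sum_is_i\big[\E(f_i-m_i)+\E\{\pi_i\tilde w_i([Y_i]_{c_*}-Y_i+m_i-f_i)\}\big].
\]
Since $\|m_i\|_q\le1$ and $|\tilde w_i|\le L^2$, its absolute value is at most $2(1+2L^2)c_*^{1-q}\le6L^2c_*/n$. This again gives (\ref{bias}).

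Now condition on a pilot for which (\ref{bias}) holds. We may assume $N>k$, as otherwise $p_n>1$. For the pair in (\ref{bias}), $\E(\psi-b)\le\theta^0$ and $\E(-\psi-b)\le-\theta^0$, and $|\theta^0|\le2<B$. Two applications of Lemma \ref{l1} show that $-2r(\theta^0)\ge z^2$ has conditional probability at most $(1+K^{-1/2})\bar F(z^2)$. For $a\ge\gamma$, the event $p_n(\theta^0)\le a$ thus has conditional probability at most $a-\gamma$, and unconditional probability at most $a$. For $a<\gamma$ it is empty.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

The hypotheses of the theorem are in force in this subsection. Constants $C$ and $\kappa>0$ may depend on $P$ and change between lines. ``Eventually'' means with probability tending to one. A quantity is {\em small} if it is $O_p(L^{-\kappa})$ for some $\kappa>0$. Thus $n^{-\kappa}L^C$ is small, and $\rho$ times a small quantity is $o_p(n^{-1/2})$.

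\begin{lemma}\label{l2}
For a correct model, the corresponding set $\cA$ or $\cB$ eventually contains the true parameter and lies within distance $C\rho$ of it. For an incorrect model it is eventually empty.
\end{lemma}

\begin{proof}
Let $(W,I,g)$ be $(T,1,\operatorname{expit})$ or $(Y_i,I_i,\text{identity})$. For $\bb\in\mathbb{R}^{p+1}$ put
\[
U(\bb)=\Pt\big[|\tx|^{-1}\tx I\{g(\tx^\top\bb)-W\}\big].
\]
Every retained value has $|U(\bb)|\le\rho$. The population version of $U$ has a zero $\bb^*$. For the identity link this follows from R1. For the logistic link, the population version is the gradient of
\[
\E\big[|\tx|^{-1}\{\log(1+e^{\tx^\top\bb})-\pi_1\tx^\top\bb\}\big]\ge\E\big(\pi_*|\tx^\top\bb|/|\tx|\big)\ge\kappa|\bb|,
\]
which attains its minimum. If the model is correct we take $\bb^*$ to be the true value. In all cases $U(\bb^*)=O_p(\nu^{-1/2})=o_p(\rho)$.

Choose $M$ so that $\E\{I\one(|\tx|\le M)\tx\tx^\top/|\tx|\}$ is positive definite. For a unit vector $\bd$ and $t\ge0$, each summand of $\bd^\top\{U(\bb^*+t\bd)-U(\bb^*)\}$ is nonnegative and nondecreasing in $t$. Keep those with $|\tx|\le M$, and note that $g'$ has a positive minimum on compact sets. Eventually the expression is at least $\kappa\min(t,1)$ for all $t$ and $\bd$. Retained values are therefore within $C\rho$ of $\bb^*$. A true value is eventually retained, by Markov's inequality.

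If the model is incorrect, A2 gives, for at least one of its components, a continuous compactly supported $f$ with $\E[f(\bx)I\{W-g(\tx^\top\bb^*)\}]\ne0$. Let $f_n\to f$ uniformly, with $f_n$ constant on cells and zero outside $\Omega$. Uniformly in $|\bb-\bb^*|\le C\rho$, the average $\Pt[f_nI\{W-g(\tx^\top\bb)\}]$ converges in probability to this nonzero number. For a retained value its modulus is at most $C\sqrt J\rho\to0$. So eventually no value is retained.
\end{proof}

In case (i), put $\eta=C\rho\sqrt n/L$, which is small. By Lemma \ref{l2}, eventually $\ba^0\in\cA$ and
\begin{equation}\label{ratio}
|\tx^\top(\ba-\ba^0)|\le\eta,\quad e^{-\eta}\le\pi_i(\bx;\ba)/\pi_i\le e^{\eta}\qquad(\ba\in\cA,\ |\tx|\le\sqrt n/L).
\end{equation}

\begin{lemma}\label{l3}
$K\to\infty$ in probability and $kB=o_p(\sqrt n)$. In case (i), $cP(D^c)=o_p(n^{-1/2})$.
\end{lemma}

\begin{proof}
Fix $l$. Since $1/(2q-2)<1/2$,
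\[
c_lP(|\tx|>\sqrt n/L)\le Cc_lL^2/n=o(n^{-1/2}).
\]
In case (ii) $\cA$ is eventually empty, so (\ref{crit}) eventually holds by Markov's inequality. In case (i), let $V(t)=\{|\tx|>\sqrt n/L\}\cup\{\pi_*<t\}$. By (\ref{ratio}), eventually
\[
V(t)\subset D(t)^c\subset V(2t)\quad\text{for all }t.
\]
Condition (\ref{O}) gives
\[
c_lP(\pi_*<4\epsilon_l)=o\big(n^{1/(2q-2)}\,n^{-q/(2q-2)}\big)=o(n^{-1/2}),
\]
so (\ref{crit}) again holds eventually. As $l$ was arbitrary, $K\to\infty$. Because $K\le2+\log n$, it follows that $kB/\sqrt n\le C/K+o(1)=o_p(1)$.

For the last claim write $V_l=V(2\epsilon_l)$, a nonrandom set. If $P(V_l)\ge L/\nu$, Chebyshev's inequality shows that $\Pt\one_{V_l}<P(V_l)/2$ has probability at most $4/L$. By a union bound, eventually $P(V_l)\le2\Pt\one_{V_l}+L/\nu$ for all $l\le2+\log n$. The inclusions above and (\ref{crit}) then give
\[
cP(D^c)\le cP(V_K)\le2/(K\sqrt n)+cL/\nu=o_p(n^{-1/2}).\qedhere
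\]
\end{proof}

\begin{lemma}\label{l4}
For $i=0,1$ the following hold.
\begin{itemize}
\item[(a)] In case (i), $\E\{(\tilde m_i-m_i)^2/\pi_i\}=o_p(1)$ and $\E\{(1-\pi_i)\tx(\tilde m_i-m_i)\}$ is small.
\item[(b)] In both cases, $\E\{\pi_iv_i(\tilde w_i-w_i)^2\}=o_p(1)$ and $\E\{(\pi_i\tilde w_i-1)\tx\}$ is small.
\end{itemize}
\end{lemma}

\begin{proof}
Drop the index $i$. Let $\Pi$ denote conditional expectation given the partition formed by the cells and $\Omega^c$. Approximation by continuous compactly supported functions shows that $\Pi f\to f$ in $L^2$ for every $f\in L^2$.

The mean of $\nu$ independent copies of a centred variable $\xi$ has $s$th absolute moment at most $2\nu^{1-s}\E|\xi|^s$ for $1\le s\le2$ (von Bahr and Esseen, 1965). Take $s=\min(2,q/2)$. As $J=n^{o(1)}$, the pilot averages of $IY^l\one(\bx\in\text{cell})$, $l=0,1,2$, are within $O_p(n^{-\kappa})$ of their expectations, uniformly over cells. On the cells of $H$ the average for $l=0$ is at least $1/(JL)=n^{-o(1)}$. Uniformly on $H$, the empirical mean and variance in Step 3 therefore differ by a small amount from
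\[
\bar m=\Pi(\pi m)/\Pi\pi\qquad\text{and}\qquad\bar v=\Var(Y\mid I=1,\text{ cell}).
\]
Also $P(\Omega^c)\le C/L^2$, and eventually $\E(\pi\one_{\Omega\setminus H})\le2/L$. By A2, $P(H^c)=o_p(1)$. In case (i) $P(H^c)$ is small, because $P(H^c)^2\le\E(\pi\one_{H^c})\E(1/\pi)$.

(a) Here $\log\pi$ is Lipschitz, so $\pi/\Pi\pi=1+O(1/L)$ uniformly on $\Omega$. Hence $|\bar m-\Pi m|\le(C/L)\Pi|m|$ on $\Omega$. Since $\|\Pi m\|_q\le C$, (\ref{clip}) and H\"older's inequality give
\[
\|\tilde m-\Pi m\|_2\le\text{small}+C/L+Cc^{1-q/2}+CP(H^c)^{1/2-1/q},
\]
which is small. In particular $\|\tilde m-m\|_2=o_p(1)$. Eventually $\tilde m^2/\pi\le C\{\Pi(m^2/\pi)+1/\pi\}$, and by R2 these nonrandom bounds are uniformly integrable. This proves the first claim.

For the second, let $\boldsymbol g=(1-\pi)\tx$. By the Cauchy--Schwarz inequality it remains to bound $\E\{\boldsymbol g(\Pi m-m)\}=\E\{(\Pi\boldsymbol g-\boldsymbol g)m\}$. On $\Omega$ we have $|\Pi\boldsymbol g-\boldsymbol g|\le C|\tx|/L$. The set $\Omega^c$ contributes at most $C\|m\one_{\Omega^c}\|_2\le CP(\Omega^c)^{1/2-1/q}$. Both contributions are small.

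(b) In case (i), eventually $0\le\pi\tilde w\le1$, since $\ba^0\in\cA$. By (\ref{ratio}), $\pi\tilde w\ge e^{-\eta}$ on $\{|\tx|\le\sqrt n/L,\ \pi\ge L^{-2}\}$, whose complement has small probability by R1 and R2. So $\|\pi\tilde w-1\|_2$ is small, which gives the second claim. The first quantity equals $\E\{(\pi\tilde w-1)^2v/\pi\}$ and tends to zero by dominated convergence.

In case (ii), $\cA$ is eventually empty. We have $\bar v\ge\underline v$. Since $m$ is linear, $\bar v=\Pi(\pi v)/\Pi\pi+O(L^{-2})$ on $\Omega$. Hence eventually $0\le\tilde u\le2/\underline v$, and $\tilde u\to1/v$ in probability. It follows that $\Sigma_n=\E(\pi\tilde u\tx\tx^\top)$ converges in probability to the nonsingular matrix $\E(\pi\tx\tx^\top/v)$. As $\tilde u$ is constant on cells and vanishes outside $\Omega$, summing over cells gives
\[
\Pt I\tilde u\tx\tx^\top-\Sigma_n=O_p(JL^2/\sqrt\nu).
\]
So $\tilde\bl=(\Pt I\tilde u\tx\tx^\top)^+\Pt\tx$ differs from $\Sigma_n^{-1}\E\tx$ by a small amount, and tends to $\bl$. Since $\sup|\tilde\bl^\top\tx\tilde u|=O_p(L)$, the clipping in Step 4 is eventually inactive. Then $\E\{(\pi\tilde w-1)\tx\}=\Sigma_n\tilde\bl-\E\tx$ is small. The first claim follows by dominated convergence, because $v$ is bounded and eventually $|\tilde w|+|w|\le C|\tx|$.
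\end{proof}

\begin{lemma}\label{l5}
The set $\Psi$ is eventually nonempty, and uniformly over $\Psi$ and both signs,
\[
\PN(\psi\pm b-\varphi)=o_p(n^{-1/2}),\qquad\PN(\psi\pm b-\varphi)^2=o_p(1).
\]
\end{lemma}

\begin{proof}
Call a family of functions {\em negligible} if it obeys these two bounds uniformly. Sums of negligible families are negligible. A single function $\xi$ built from the pilot is negligible if $\E\xi=o_p(n^{-1/2})$ and $\E\xi^2=o_p(1)$. By Lemma \ref{l2}, $\Psi$ is eventually nonempty and contains only pairs from correct models.

\smallskip\noindent{\em (1) The pairs (\ref{psa}), in case (i).}
By Lemma \ref{l3}, $\E b=o_p(n^{-1/2})$ and $\E b^2\le3c\,\E b=o_p(1)$, so $b$ is negligible. Next,
\[
\psi_{\ba^0}-\varphi=\one_D\sum_is_i\Big\{\Big(1-\frac{I_i}{\pi_i}\Big)(\tilde m_i-m_i)+\frac{I_i([Y]_c-Y)}{\pi_i}\Big\}-\one_{D^c}\varphi .
\]
Its mean is $o_p(n^{-1/2})$ by (\ref{biasa}) and Lemma \ref{l3}. Its second moment is $o_p(1)$ by Lemma \ref{l4}(a) and R2, since $c\to\infty$ and $P(D^c)\to0$ in probability. So it is negligible.

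With $\bd=\ba-\ba^0$, the logistic form gives
\[
\psi_{\ba}-\psi_{\ba^0}=\sum_is_i\big(e^{-s_i\tx^\top\bd}-1\big)W_i,\qquad
W_i=\one_DI_i\frac{1-\pi_i}{\pi_i}([Y]_c-\tilde m_i),
\]
where $\E W_i^2=O_p(1)$. By (\ref{ratio}), the average square of this difference is uniformly $O_p(\eta^2)$. For its average, use $|e^t-1-t|\le t^2$ for $|t|\le1$ to obtain the uniform bound
\[
C\sum_i\big\{\rho\,|\PN\tx W_i|+\rho^2\,\PN|\tx|^2|W_i|\big\}.
\]
Since $\E(|W_i|\mid\bx)\le2c$, the second term is $O_p(c\rho^2)=o_p(n^{-1/2})$. Since $|\tx|\le\sqrt n/L$ on $D$, we have $\PN\tx W_i=\E(\tx W_i)+O_p(1/L)$. Finally, with $\boldsymbol g=(1-\pi_i)\tx$,
\[
\E(\tx W_i)=\E\{\boldsymbol g(m_i-\tilde m_i)\}+\E\{\boldsymbol g([Y_i]_c-Y_i)\}-\E\{\boldsymbol g\one_{D^c}([Y_i]_c-\tilde m_i)\}.
\]
The first term is small by Lemma \ref{l4}(a), and the second by (\ref{clip}). The third has norm at most $Cc\,P(D^c)^{1/2}=o_p\{(c/\sqrt n)^{1/2}\}$, which is small. Hence $\psi_{\ba}-\psi_{\ba^0}$ is negligible.

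\smallskip\noindent{\em (2) The pairs (\ref{psb}), when $P\in\OR$.}
The constant $b$ is $o(n^{-1/2})$. By Markov's inequality, eventually $|Y|\le c_*$ and $|m_i|\le c_*/2$ for all sampled units. On the sample we then have
\[
\psi_{\bb}-\varphi=\sum_is_i\big\{I_i(\tilde w_i-w_i)e_i+(1-I_i\tilde w_i)(f_i-m_i)\big\}.
\]
The first term in braces has mean zero and is negligible by Lemma \ref{l4}(b). For the second, put $\bd=\bb_i-\bb_i^0$. The difference $f_i-m_i$ lies between $0$ and $\tx^\top\bd$, and equals $\tx^\top\bd$ if $|\tx^\top\bd|\le1$. Therefore $|f_i-m_i-\tx^\top\bd|\le(\tx^\top\bd)^2$. The average square of the second term is uniformly $O_p(L^4\rho^2)$, and its average is bounded in modulus by
\[
C\rho\,|\PN(1-I_i\tilde w_i)\tx|+O_p(L^2\rho^2).
\]
Here $\PN(1-I_i\tilde w_i)\tx=\E\{(1-\pi_i\tilde w_i)\tx\}+O_p(L^2/\sqrt n)$ is small by Lemma \ref{l4}(b). So this term is negligible too.
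\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
All remainders below are uniform over $\Psi$ and $|\theta-\theta^0|\le M/\sqrt n$. Let $\bu=(\psi-b)^\dagger$. The operation $\dagger$ changes $\sum_j(u_j-\theta)$ by $O(kB)$ and $\sum_j(u_j-\theta)^2$ by $O(kB^2)$. Lemmas \ref{l3} and \ref{l5}, with $\nu=o(n)$, give
\[
\frac1{\sqrt n}\sum_j(u_j-\theta)=\sqrt n(\bar\varphi-\theta)+o_p(1),\qquad
\frac1n\sum_j(u_j-\theta)^2=\sigma^2+o_p(1),
\]
and $\max_j|u_j-\theta|=o_p(\sqrt n)$. By Lagrange duality, $-R(\bu;\theta)$ is the supremum over $t\ge0$ of the concave function $\sum_j\log\{1+t(u_j-\theta)/\sqrt n\}$ on its domain. Uniformly for bounded $t$, this function equals
\[
t\sqrt n(\bar\varphi-\theta)-t^2\sigma^2/2+o_p(1).
\]
As $\sqrt n(\bar\varphi-\theta)=O_p(1)$, concavity confines the maximizer to $t=O_p(1)$. Hence
\[
-2R(\bu;\theta)=n(\bar\varphi-\theta)_+^2/\sigma^2+o_p(1).
\]
The other one-sided ratio has the same expansion with $(\theta-\bar\varphi)_+$. This proves the expansion of $r$. The central limit theorem, with $\gamma\to0$ and $K\to\infty$, gives the $\chi_1^2$ limit and the Wilks property. Each one-sided ratio is monotone in $\theta$, so the expansions at $\theta^0\pm M/\sqrt n$ exclude all more distant values from $\mathcal{I}_n$, with limiting probability tending to one as $M\to\infty$. The formula for the endpoints follows.
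\end{proof}

\subsection{Proof of Theorem \ref{t3}}

\begin{proof}
{\em (1) Necessity of (\ref{O}), and part (d).}
For $q=\infty$, R2 gives $P(\pi_*\le t)\le t\,\E\{\pi_*^{-1}\one(\pi_*\le t)\}=o(t)$, so let $q<\infty$. Following the idea of Bahadur and Savage (1956), we add rare large outcomes. We place them where they are least likely to be observed.

Let $d=(1-\E|Y_1|^q)^{1/q}>0$. Given $t$ and $0<u\le P(\pi_1\le t)$, obtain $Q$ from $P$ by replacing $Y_1$ with $du^{-1/q}$ with probability
\[
\zeta(\bx)=u\,\one(\pi_1\le t)/P(\pi_1\le t),
\]
independently of $(T,Y_1,Y_0)$ given $\bx$. Then $Q\in\PS$ and $\E\{T\zeta(\bx)\}\le tu$. By H\"older's inequality the replaced values contribute $o(u^{1-1/q})$ to $\E Y_1$ as $u\to0$. Thus
\begin{equation}\label{shift}
\theta(Q)-\theta^0=\{d+o(1)\}u^{1-1/q}.
\end{equation}

Suppose (\ref{O}) fails. By symmetry between the arms we may assume that $P(\pi_1\le t)\ge\kappa t^{q/(q-2)}$ along a sequence $t\downarrow0$, for a fixed $\kappa>0$. Fix $\delta\in(0,1/2]$, and along this sequence take $u=\delta\kappa t^{q/(q-2)}$ and $n=\lfloor1/(tu)\rfloor$. Then $\zeta\le\delta$, and (\ref{shift}) gives
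\[
\sqrt n\{\theta(Q)-\theta^0\}\to h=d(\delta\kappa)^{1/2-1/q}.
\]
The law of one observation under $Q$ is at least $1-T\zeta(\bx)$ times its law under $P$. Under $P$, the sum $S=\sum_jT_j\zeta(\bx_j)$ has independent terms in $[0,\delta]$ and mean at most one. Hence $\E e^{S/\delta}\le e^{(e-1)/\delta}$ and $P(S>3)\le e^{-1/\delta}$. On $\{S\le3\}$ we have $\prod_j\{1-T_j\zeta(\bx_j)\}\ge e^{-2S}\ge e^{-6}$. Every event $A$ determined by the sample therefore satisfies
\[
P(A)\le e^6Q(A)+e^{-1/\delta}.
\]
Take $z=\delta^{-1/2}$ and $A=\{p_n(\theta(Q))\le2\bar\Phi(z)\}$. Validity under $Q$ and the Wilks property under $P$ give, in the limit,
\[
\bar\Phi(z-h/\omega)\le2e^6\,\bar\Phi(z)+e^{-z^2}.
\]
Divide by $\bar\Phi(z)$ and let $\delta\downarrow0$. The right side stays bounded. The left side is at least $\exp\{zh/\omega-h^2/(2\omega^2)\}$. This diverges, because $h$ is bounded and $zh$ is a positive multiple of $\delta^{-1/q}$. The contradiction proves (\ref{O}).

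For $q=2$, take $t=1$ and $u=1/n$. Then $\zeta\le\delta$ for large $n$, and $h=d$. The same contradiction proves (d).

\smallskip\noindent{\em (2) Part (c).}
Here $q<\infty$, and by symmetry we may choose $t\downarrow0$ so that $u=P(\pi_1\le t)$ satisfies $u/t^{q/(q-2)}\to\infty$. Fix $0<\delta<1-2a$ and let $n=\lfloor\delta/(tu)\rfloor$. The observed samples under $P$ and $Q$ can be coupled to agree with probability at least $1-ntu\ge1-\delta$. So, under $P$, the interval contains both $\theta^0$ and $\theta(Q)$ with probability at least $1-2a-\delta>0$. By (\ref{shift}),
\[
\sqrt n\{\theta(Q)-\theta^0\}\sim d\sqrt\delta\,\big(u/t^{q/(q-2)}\big)^{1/2-1/q}\to\infty .
\]

\smallskip\noindent{\em (3) The bound $\omega\ge\sigma$.}
Fix $t>0$ and a large $M$. Let $g=[m_1-m_0]_M-\E[m_1-m_0]_M$. Define $Q_n$ by multiplying the law of $\bx$ by $1+tg/\sqrt n$, and the law of $Y_i$ given $\bx$ by $1+td_i/\sqrt n$. The propensity score is unchanged, and $T,Y_1,Y_0$ are taken conditionally independent given $\bx$.

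In part (a), let $d_i$ be $s_i[e_i/\pi_i]_M$ minus its conditional mean given $\bx$. It is bounded, so $Q_n\in\PS$ for large $n$. In part (b), let
\[
d_i=s_i\,\bl_i^\top\tx\;\frac{[e_i]_M-\E([e_i]_M\mid\bx)}{\E(e_i[e_i]_M\mid\bx)} .
\]
By R3 the denominator tends to $v_i$ uniformly as $M\to\infty$, so $|d_i|\le C_M|\tx|$. The tilt adds exactly $ts_i\bl_i^\top\tx/\sqrt n$ to $m_i$. On the set $\{|\tx|>\sqrt n/(2tC_M)\}$, shift $Y_i$ by this amount instead of tilting. That set has probability $o(1/n)$ under both laws, and probability zero for large $n$ if $q=\infty$. The regressions remain linear. For large $n$ they also satisfy (\ref{mom}): for $q<\infty$ this follows from $|\bx|\in L^q$ and dominated convergence, and for $q=\infty$ tilting does not enlarge the support. Thus $Q_n\in\OR$.

In both parts put $S=g+\sum_iI_id_i$. Direct calculation gives $\sqrt n\{\theta(Q_n)-\theta^0\}\to t\,\E(\varphi S)$. By a second-order expansion of the logarithm, the log likelihood ratio of the observed sample converges under $P$ to $N(-t^2\|S\|_2^2/2,\ t^2\|S\|_2^2)$. By the Neyman--Pearson lemma, a level-$a$ test of $Q_n$ has limiting power at most $\bar\Phi(z_a-t\|S\|_2)$ against $P$. The test $\{p_n(\theta(Q_n))\le a\}$ has level $a$, and its limiting power is at least $\bar\Phi\{z_{a/2}-t\,\E(\varphi S)/\omega\}$. Hence
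\[
t\,\E(\varphi S)/\omega\le t\|S\|_2+z_{a/2}-z_a .
\]
Letting $t\to\infty$ gives $\E(\varphi S)\le\omega\|S\|_2$. As $M\to\infty$, $S\to\varphi-\theta^0$ in $L^2$, and so $\sigma^2\le\omega\sigma$.
\end{proof}

\section*{REFERENCES}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Armstrong, T. B. and M. Koles\'ar (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. {\em Econometrica} 89, 1141--1177.
\item Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. {\em Ann. Math. Statist.} 27, 1115--1122.
\item Belomestny, D., P. M\'enard, A. Naumov, D. Tiapkin and M. Valko (2023). Sharp deviations bounds for Dirichlet weighted sums with application to analysis of Bayesian algorithms. arXiv:2304.03056.
\item Berger, R. L. and D. D. Boos (1994). P values maximized over a confidence set for the nuisance parameter. {\em J. Amer. Statist. Assoc.} 89, 1012--1016.
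\item Derumigny, A., L. Girard and Y. Guyonvarch (2025). Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions. arXiv:2507.16776.
\item Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. {\em Math. Methods Statist.} 14, 451--467.
\item Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. {\em Econometrica} 66, 315--331.
\item Han, P. and L. Wang (2013). Estimation with missing data: beyond double robustness. {\em Biometrika} 100, 417--430.
\item Huang, J., C. Wu and L. Zeng (2024). Sample empirical likelihood methods for causal inference. arXiv:2403.16283.
\item Khan, S. and E. Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. {\em Econometrica} 78, 2021--2042.
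\item Ma, X. and J. Wang (2020). Robust inference using inverse probability weighting. {\em J. Amer. Statist. Assoc.} 115, 1851--1860.
\item Ming, J., A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.
\item Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. {\em Biometrika} 75, 237--249.
\item Ramdas, A. and D. Martinez-Taboada (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.
\item Robins, J. M., A. Rotnitzky and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. {\em J. Amer. Statist. Assoc.} 89, 846--866.
\item Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. {\em Econometrica} 55, 875--891.
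\item Romano, J. P. and M. Wolf (2000). Finite sample nonparametric inference and large sample efficiency. {\em Ann. Statist.} 28, 756--778.
\item Rosenbaum, P. R. and D. B. Rubin (1983). The central role of the propensity score in observational studies for causal effects. {\em Biometrika} 70, 41--55.
\item Sandoval, R. J., S. Balakrishnan, A. Feller, M. I. Jordan and I. Waudby-Smith (2026). On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744.
\item Tan, Z. (2020). Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. {\em Ann. Statist.} 48, 811--837.
\item van der Laan, L., A. Luedtke and M. Carone (2024). Doubly robust inference via calibration. arXiv:2411.02771.
\item Vlassis, N. and P. S. Thomas (2026). An exact distribution-free test for means of nonnegative random variables. Preprint.
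\item von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. {\em Ann. Math. Statist.} 36, 299--303.
\item Xia, X. and Y. Qiu (2025). Multiply robust inference of average treatment effects by high-dimensional empirical likelihood. arXiv:2509.00312.
\end{list}}

\end{document}
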